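# A SHORT PROOF OF LINEAR CONVERGENCE OF AN INEXACT INTERIOR POINT METHOD FOR SOLVABLE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Rees states that an infeasible interior point method still converges linearly when its Newton equations are solved inexactly, provided that the complementarity equation holds exactly, the error in an energy norm is $O(\mu_k^{1/2})$, and the relative residual is small. We give a short, self-contained proof. The linear program must have a solution, and the relative residual must stay a fixed distance below the centering parameter. The original argument relies on both conditions, and we show that neither can be dropped. Our proof needs neither strict feasibility nor bounded iterates, closes a gap in the original argument, and carries over to convex quadratic programs.

## 1. Introduction.

Most of the work in an interior point method goes into solving the Newton equations, and for large problems this is often done only approximately. Rees [8, Theorem 2.7] gave conditions under which such a method converges linearly. Their attraction is that the error, measured in a norm natural for Krylov methods, need only be proportional to the square root of the duality measure $\mu_k$.

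The proof in [8], which is the only one we know of, builds on the analysis of the exact method. It takes a bound on the iterates, a bound on the Newton direction and part of a step length estimate from Wright [10, Lemmas 6.3, 6.5 and 6.7], and adds two lemmas to account for the error. There is also a difficulty. Wright's two bounds use the fact that every infeasibility vector is a multiple of the first, and a single inexact step can destroy this property.

Can we do without the exact theory altogether? We show that it is enough to follow one number,
$$G_k=x_k^T\bar s+s_k^T\bar x,$$
where $(\bar x,\bar y,\bar s)$ is any fixed solution. Our contributions are as follows.

- In Section 2 we prove the theorem from first principles. One inequality bounds both the Newton direction in terms of $G_k/\mu_k$ and the growth of $G_k$. We then show that $G_k/\mu_k$ is bounded, and a uniform step length follows. As in the argument of [8], we need a solution to exist and the relative residual to stay uniformly below the centering parameter.
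- Theorem 2.4 asks less of the linear solver than [8] does. It has no condition on the error in $\Delta y_k$, and the constant multiplying $\mu_k^{1/2}$ may be arbitrarily large. The same proof covers solvable convex quadratic programs.
- In Section 3 we compare the hypotheses with those of [8]. In particular, the condition $\epsilon_{\max}<\sigma_{\max}$ printed there must be read as $\epsilon_{\max}<\sigma_{\min}$, since the statement is otherwise false.

We discuss related work, and the origin of the ideas we use, in Section 4.

## 2. Convergence with inexact solves.

### 2.1. Background.

Let $B\in\mathbb R^{m\times n}$ have full row rank. We wish to solve
$$\min\ f^Tx\quad\text{s.t.}\quad Bx=g,\ \ x\ge0. \tag{2.1}$$
For a primal-dual point $z=(x,y,s)$ we write
$$Az=\begin{bmatrix}B^Ty+s\\ Bx\end{bmatrix},\qquad r(z)=Az-\begin{bmatrix}f\\ g\end{bmatrix},\qquad \mu(z)=\frac{x^Ts}{n}.$$
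Throughout this section we suppose that (2.1) has a solution. We may then fix a point $\bar z=(\bar x,\bar y,\bar s)$ that satisfies the optimality conditions
$$r(\bar z)=0,\qquad \bar x,\bar s\ge0,\qquad \bar x^T\bar s=0.$$

Define the bilinear form $\langle z,z'\rangle=x^Ts'+s^Tx'$. If $r(z)=r(z')$, then $x-x'$ lies in the null space of $B$ and $s-s'$ lies in the range of $B^T$, so $(x-x')^T(s-s')=0$. We use only the following half of this identity:
$$r(z)=r(z')\quad\Longrightarrow\quad\langle z,z'\rangle\le x^Ts+x'^Ts'. \tag{2.2}$$

### 2.2. The algorithm.

At an iterate $z_k$ we set $r_k=r(z_k)$, $\mu_k=\mu(z_k)$, $X_k=\operatorname{diag}(x_k)$ and $S_k=\operatorname{diag}(s_k)$. The exact Newton direction $\Delta z_k^*$ is the unique solution of
$$A\Delta z_k^*=-r_k,\qquad S_k\Delta x_k^*+X_k\Delta s_k^*=\sigma_k\mu_ke-X_kS_ke, \tag{2.3}$$
where $e$ is the vector of ones. As in [8], all iterates lie in the neighbourhood
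$$\mathcal N=\Big\{z:\ x,s>0,\quad x_is_i\ge\gamma\mu(z)\ \ \forall i,\quad \|r(z)\|\le\rho\,\mu(z)\Big\},\qquad\rho=\frac{\beta\|r_0\|}{\mu_0}.$$
Here $\|\cdot\|$ is the Euclidean norm. We also write $\|v\|_W=(v^TWv)^{1/2}$, and we drop the index $k$ when referring to components.

> **Algorithm 1** (inexact infeasible interior point method [8]).
>
> Fix $\gamma\in(0,1)$, $\beta\ge1$, $0<\sigma_{\min}<\sigma_{\max}\le0.5$ and a starting point $z_0\in\mathcal N$. For $k=0,1,2,\dots$:
>
> 1. Pick $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and compute an approximation $\Delta z_k$ to $\Delta z_k^*$.
> 2. Let $\alpha_k$ be the largest $\alpha\in[0,1]$ for which
> $$z_k+\alpha\Delta z_k\in\mathcal N\quad\text{and}\quad\mu(z_k+\alpha\Delta z_k)\le(1-0.01\alpha)\mu_k. \tag{2.4}$$
> 3. Set $z_{k+1}=z_k+\alpha_k\Delta z_k$.

If the supremum in step 2 is not attained, then the limiting point has $\mu=0$ and $r=0$. It is therefore a solution, and we stop.

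### 2.3. The proof of convergence.

Let $G_k=\langle z_k,\bar z\rangle\ge0$. We measure a vector $v=(v^x,v^y,v^s)$ relative to the current iterate by
$$|v|_k=\max\big\{\|X_k^{-1}v^x\|_\infty,\ \|S_k^{-1}v^s\|_\infty\big\}.$$
Since $\bar x,\bar s\ge0$, we have
$$|\langle v,\bar z\rangle|\le|v|_k\,G_k. \tag{2.5}$$

Our first lemma concerns the point that a full, exact Newton step would reach.

**LEMMA 2.1.** *Let $z_k^+=z_k+\Delta z_k^*$, $M_k=|z_k^+|_k$ and $K=2n/\gamma^2$. Then*
$$-M_kG_k\ \le\ \langle z_k^+,\bar z\rangle\ \le\ \big(K-\tfrac12\gamma M_k^2\big)\mu_k.$$

*Proof.* The first inequality follows from (2.5). For the second, put $p_i=x_i^+/x_i$ and $q_i=s_i^+/s_i$. Dividing the $i$th complementarity equation in (2.3) by $x_is_i$ gives
$$p_i+q_i=1+\frac{\sigma_k\mu_k}{x_is_i}\in[0,2/\gamma].$$
Since $r(z_k^+)=0=r(\bar z)$, we may apply (2.2) to obtain
$$\langle z_k^+,\bar z\rangle\le\sum_ix_i^+s_i^+=\frac12\sum_ix_is_i\big[(p_i+q_i)^2-p_i^2-q_i^2\big]\le K\mu_k-\tfrac12\gamma\mu_kM_k^2.\qquad\square$$

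We now bring in the error $d_k=\Delta z_k-\Delta z_k^*$, about which we make two assumptions.

**ASSUMPTION 1:** *The direction $\Delta z_k$ satisfies the second equation of (2.3) exactly.*

**ASSUMPTION 2:** *There is a constant $\eta$ such that $\|\Delta x_k-\Delta x_k^*\|_{X_k^{-1}S_k}\le\eta\mu_k^{1/2}$ for all $k$.*

The first says that $d_i^s/s_i=-d_i^x/x_i$, and the second that $\sum_ix_is_i(d_i^x/x_i)^2\le\eta^2\mu_k$. As $x_is_i\ge\gamma\mu_k$, together they give
$$|d_k|_k\le\theta:=\eta/\sqrt\gamma. \tag{2.6}$$

**LEMMA 2.2.** *Under Assumptions 1 and 2 there is a constant $C_1$ such that $G_k\le C_1\mu_k$ for all $k$.*

*Proof.* We treat small and large values of $\mu_k$ in turn.

*Small $\mu_k$.* Consider the solutions $h$ of $Ah=r_k$ that are non-negative in every position where $\bar x$ or $\bar s$ has a zero. One of them is $z_k-\bar z$; choose one with the fewest non-zero entries. The columns of $A$ on its support are linearly independent, since otherwise we could move along a null vector with support there until an entry first vanished. There are finitely many sets of columns, so $\|h\|\le H\|r_k\|\le H\rho\mu_k$, where $H$ depends only on $A$.

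Fix $\tau\in(0,\mu_0]$ such that $H\rho\tau$ is at most half of every positive entry of $\bar x$ and $\bar s$. If $\mu_k\le\tau$, then $\hat z=\bar z+h$ satisfies $\hat x\ge\bar x/2$, $\hat s\ge\bar s/2$ and $r(\hat z)=r_k$. By (2.2),
$$\tfrac12G_k\le\langle z_k,\hat z\rangle\le n\mu_k+\hat x^T\hat s\le n\mu_k+\|\bar z\|\|h\|+\|h\|^2\le\big(n+H\rho\|\bar z\|+H^2\rho^2\tau\big)\mu_k.$$

*Large $\mu_k$.* By (2.4), $\mu_k\le\mu_0\exp(-0.01\sum_{j<k}\alpha_j)$. If $\mu_k>\tau$, it follows that $\sum_{j<k}\alpha_j\le a:=100\log(\mu_0/\tau)$. Now $z_{j+1}=(1-\alpha_j)z_j+\alpha_jz_j^++\alpha_jd_j$, so Lemma 2.1, (2.5) and (2.6) give
$$G_{j+1}\le(1+\theta\alpha_j)G_j+K\mu_0\alpha_j.$$
Hence $G_k/\mu_k\le\exp(\theta a)(G_0+K\mu_0a)/\tau$. $\square$

To take a step inside $\mathcal N$, we need the infeasibility to fall at least as fast as $\mu_k$. This is the purpose of the last assumption.

**ASSUMPTION 3:** *There is a constant $\delta>0$ such that, for all $k$, $\|A\Delta z_k+r_k\|\le\epsilon_k\|r_k\|$ with $0\le\epsilon_k\le\sigma_k-\delta$.*

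**LEMMA 2.3.** *Under Assumptions 1–3 there is a constant $\bar\alpha\in(0,1)$ such that (2.4) holds for all $\alpha\in[0,\bar\alpha]$ and all $k$.*

*Proof.* Lemmas 2.1 and 2.2 give $\frac12\gamma M_k^2\le K+C_1M_k$, so $M_k\le2(K+C_1)/\gamma$. Since $\Delta z_k=z_k^+-z_k+d_k$, we have
$$|\Delta z_k|_k\le C_2:=2(K+C_1)/\gamma+1+\theta,$$
and therefore $|\Delta x_i\Delta s_i|\le C_2^2x_is_i\le nC_2^2\mu_k$.

Decreasing $\delta$ if necessary, we may suppose that $\delta\le(1-\gamma)\sigma_{\min}/2$. Set $\bar\alpha=\delta/(nC_2^2)$, let $\alpha\in[0,\bar\alpha]$, and write $z(\alpha)=z_k+\alpha\Delta z_k$. By Assumption 1,
$$x_i(\alpha)s_i(\alpha)=(1-\alpha)x_is_i+\alpha\omega_i\mu_k,\qquad\omega_i:=\sigma_k+\frac{\alpha\Delta x_i\Delta s_i}{\mu_k}\in[\sigma_k-\delta,\sigma_k+\delta].$$
Averaging gives $\mu(z(\alpha))=(1-\alpha+\alpha\omega)\mu_k$, where $\omega$ lies in the same interval. We can now read off the conditions in (2.4).

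- The duality measure decreases sufficiently, because $\omega\le0.75$.
- We have $\omega_i\ge\sigma_k-\delta\ge\gamma(\sigma_k+\delta)\ge\gamma\omega$, so $x_i(\alpha)s_i(\alpha)\ge\gamma\mu(z(\alpha))>0$. As this holds throughout $[0,\bar\alpha]$, continuity gives $x(\alpha),s(\alpha)>0$.
- We have $r(z(\alpha))=(1-\alpha)r_k+\alpha(A\Delta z_k+r_k)$ and $\epsilon_k\le\omega$, so $\|r(z(\alpha))\|\le(1-\alpha+\alpha\omega)\rho\mu_k=\rho\,\mu(z(\alpha))$. $\square$

The main result is now immediate.

**THEOREM 2.4.** *Suppose that (2.1) has a solution and that Assumptions 1–3 hold. Then there is a constant $c\in(0,1)$, depending only on the problem, the starting point and $\gamma,\beta,\sigma_{\min},\eta,\delta$, such that the iterates of Algorithm 1 satisfy*
$$\mu_{k+1}\le c\,\mu_k\qquad\text{and}\qquad\|r_k\|\le\beta\|r_0\|\,c^k.$$
*Thus $\mu_k\to0$ Q-linearly and $\|r_k\|\to0$ R-linearly.*

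*Proof.* Lemma 2.3 gives $\alpha_k\ge\bar\alpha$, so by (2.4) the first bound holds with $c=1-0.01\bar\alpha$. The second follows from $\|r_k\|\le\rho\mu_k$. $\square$

**REMARK 2.5.** Rees [8, Section 6] reports numerical evidence for a similar result in quadratic programming. Add $\frac12x^TQx$ to the objective in (2.1), with $Q$ symmetric positive semidefinite, and replace the first block of $Az$ by $B^Ty+s-Qx$. Then $r(z)=r(z')$ implies
$$(x-x')^T(s-s')=(x-x')^TQ(x-x')\ge0.$$
Hence (2.2) still holds, and (2.3) is still uniquely solvable. We used nothing else about the linear map $A$, so Theorem 2.4 holds for every such problem that has a solution.

## 3. What do the hypotheses ask for?

### 3.1. Comparison with the original statement.

In [8] one tolerance $\epsilon_k<\epsilon_{\max}$ controls the error in $\Delta x_k$, the error in $\Delta y_k$ and the relative residual. We recover [8, Theorem 2.7] from Theorem 2.4 by taking
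$$\eta=\epsilon_{\max},\qquad\delta=\sigma_{\min}-\epsilon_{\max},$$
and ignoring the condition on $\Delta y_k$. In doing so we make explicit two requirements of the argument in [8].

The first is that a solution exists; one appears in the constants of [8, Lemmas 2.1 and 2.2]. This is necessary. If $r_k\to0$, then $(f,g)$ lies in the closed polyhedral cone $\{Az:x,s\ge0\}$. Both (2.1) and its dual are then feasible, and so they have solutions.

The second is that $\epsilon_{\max}<\sigma_{\min}$. The algorithm in [8] is printed with $\epsilon_{\max}<\sigma_{\max}$, but the step length in [8, Lemma 2.6] is positive only under the stronger condition. The printed condition is indeed insufficient.

**EXAMPLE 3.1.** Let $B=[1\ \ 1]$, $f=0$ and $g=2$. For $t>0$, the point $w(t)=(te,-1/t,e/t)$ has $\mu=1$, zero dual residual and primal residual $2(t-1)$. By symmetry, the exact direction there has $\Delta x^*=(1-t)e$.

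Take $z_0=w(2/3)$, $\beta=1$, $\sigma_0=\sigma_{\min}$ and $\epsilon_0=\epsilon\in[\sigma_{\min},\sigma_{\max})$. Let $\Delta x=(1-\epsilon)\Delta x^*$, define $\Delta s$ by Assumption 1, and put $\Delta y=-\Delta s_1$. The relative residual is $\epsilon$, and
$$\|\Delta x-\Delta x^*\|_{X^{-1}S}=\|\Delta y-\Delta y^*\|_{BS^{-1}XB^T}=\epsilon/\sqrt2,$$
so all three assumptions of [8] hold. However, $\Delta x_i>0>\Delta s_i$, and so for every $\alpha\in(0,1]$,
$$\mu(z(\alpha))<1-\alpha+\alpha\sigma_{\min}\le1-\alpha+\alpha\epsilon=\|r(z(\alpha))\|/\rho.$$
Thus $z(\alpha)\notin\mathcal N$ and $\alpha_0=0$. If the same choices are repeated, the algorithm never moves.

### 3.2. Why the exact theory does not suffice.

The proof of [8, Lemma 2.5] applies the bound $\|\Delta x_k^*\|_{X_k^{-1}S_k}=O(\mu_k^{1/2})$ of [10, Lemma 6.5] at the inexact iterates. That bound is derived from the relation $r_k=\prod_{j<k}(1-\alpha_j)\,r_0$, which these iterates need not satisfy. Nor does it follow from membership of $\mathcal N$.

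**EXAMPLE 3.2.** For the problem of Example 3.1, take $z_0=w(2)$. Then $w(t)\in\mathcal N$ for all $t\in(0,2]$. At these points $\mu=1$, yet $\|\Delta x^*\|_{X^{-1}S}=\sqrt2\,|1-t|/t$ is unbounded.

Lemma 2.2 supplies the missing step. Its first case shows that this behaviour cannot occur when $\mu$ is small, and its second shows that the algorithm avoids it until then.

## 4. Prior work.

### 4.1. The tools used here.

The exact method goes back to Kojima, Megiddo and Mizuno [5]. Comparing an iterate with a solution through the orthogonality behind (2.2) is standard in its analysis, as is the expansion of the products $x_i(\alpha)s_i(\alpha)$ in Lemma 2.3; see [10, Chapter 6]. The bound on $h$ in Lemma 2.2 is a special case of Hoffman's error bound [4], which we proved by the classical basic solution argument. The second case of that lemma is a discrete Gronwall estimate. Our contribution is to combine these tools through Lemma 2.1, so that the direction of $r_k$ never has to be tracked.

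### 4.2. Approaches with an error in the complementarity equation.

Monteiro and O'Neal [7], Al-Jeiroudi and Gondzio [1], and Schork and Gondzio [9] arrange for the feasibility equations to hold exactly. The vectors $r_k$ then remain multiples of $r_0$, and the classical estimates can be adapted. This does not cover the directions considered here.

### 4.3. Approaches with an error in the feasibility equations.

Freund, Jarre and Mizuno [3] allow relative residuals in these equations, as do Cornelis and Vanroose [2] in a regularized variant. Their algorithms terminate finitely, either at an approximate solution or because an iterate exceeds a prescribed size. Mizuno and Jarre [6] obtain polynomial complexity when the residual is measured in a norm that depends on the constraint matrix.

The closest result to Lemma 2.3 is that of Zanetti and Gondzio [11, Lemma 1]. Working in a symmetric neighbourhood, they derive a uniform step length from a margin like our $\delta$ and a bound on $|\Delta z_k|_k$. They impose that bound as an acceptance test, whereas here it follows from Assumptions 1 and 2.

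## 5. Conclusion.

We have proved the convergence theorem of [8], with its two implicit requirements made explicit, without appealing to the theory of the exact method. The argument uses only inequality (2.2), a basic solution of a linear system and a scalar recurrence, and so it also applies to solvable convex quadratic programs. The rate depends on the problem data, in particular through $H$ and $\tau$, and we make no claim of polynomial complexity.

## REFERENCES

[1] G. Al-Jeiroudi and J. Gondzio, *Convergence analysis of the inexact infeasible interior-point method for linear optimization*, J. Optim. Theory Appl. **141** (2009), 231–247.

[2] J. Cornelis and W. Vanroose, *Convergence analysis of a regularized inexact interior-point method for linear programming problems*, arXiv:2105.01333, 2021.

[3] R. W. Freund, F. Jarre, and S. Mizuno, *Convergence of a class of inexact interior-point algorithms for linear programs*, Math. Oper. Res. **24** (1999), 50–71.

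[4] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards **49** (1952), 263–265.

[5] M. Kojima, N. Megiddo, and S. Mizuno, *A primal-dual infeasible-interior-point algorithm for linear programming*, Math. Program. **61** (1993), 263–280.

[6] S. Mizuno and F. Jarre, *Global and polynomial-time convergence of an infeasible-interior-point algorithm using inexact computation*, Math. Program. **84** (1999), 105–122.

[7] R. D. C. Monteiro and J. W. O'Neal, *Convergence analysis of a long-step primal-dual infeasible interior-point LP algorithm based on iterative linear solvers*, Tech. report, Georgia Institute of Technology, 2003.

[8] T. Rees, *The iterative solution of linear systems arising in the primal-dual interior point algorithm for linear programming*, Preprint RAL-P-2016-007, STFC Rutherford Appleton Laboratory, 2016.

[9] L. Schork and J. Gondzio, *An inexact potential reduction method for linear programming*, arXiv:1608.00020, 2016.

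[10] S. J. Wright, *Primal-dual interior-point methods*, SIAM, 1997.

[11] F. Zanetti and J. Gondzio, *A new stopping criterion for Krylov solvers applied in interior point methods*, arXiv:2106.16090, 2021.
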